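# CENSORED DATA WITH A MISMEASURED TIME ORIGIN: RECURRENT EVENTS REPLACE THE LAW OF THE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime and its censoring time are measured from an origin that is known only up to an additive error. Deconvolution then requires the law of the error, and its rates are logarithmic when this law is Gaussian. We show that both obstacles disappear when recurrent events are recorded on the same clock. The events have Poisson-type first and second moments. Their unknown intensity does not depend on the lifetime and starts like $t^{q-1}$, for an integer $q\ge1$. Follow-up is bounded, with a polynomial lower bound on its tail.

Let the intensity and the survival quantities have integer smoothness $r\ge q$ and $s\ge q$. If the error is only known to be conditionally centered with bounded variance, we estimate the hazard rate on an interior interval with $\mathbb L^2$-risk $n^{-2s/(2s+2q+1)}$. If nothing is known about the error, the term $n^{-2(r-q+2)/(2r+2q+1)}$ must be added. Both rates are minimax when the constants defining the classes are large enough, and the lower bounds already hold for Gaussian errors. We also obtain the minimax rates for the shape of the intensity.

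**Keywords.** Censored data; Measurement error; Unknown time origin; Recurrent events; Hazard rate function estimation; Minimax rates.

## 1. Introduction

The event that starts a clinical duration is often unobserved. Conception, infection and the onset of a chronic disease can only be dated approximately. Let $X$ be the true time from the origin to the event of interest, and let $C$ be an independent censoring time. A dating error $\varepsilon$ shifts both. This led Comte, Samson and Stirnemann [CSS] to study the observations

$$Y=T+\varepsilon,\qquad \delta=\mathbf 1_{X\le C},\qquad\text{where } T=X\wedge C. \tag{1}$$

They estimate the hazard rate $h_X=f_XS_C/S_T$ by a quotient of two deconvolution estimators, assuming that the law of $\varepsilon$ is known. In their application to the length of pregnancy this law is Gaussian, a case in which deconvolution has logarithmic rates [Carroll and Hall, 1988, Fan, 1991].

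An error on the origin has a property that (1) does not exploit: it shifts *every* date in the record of a subject by the same amount. Suppose that the record also contains recurrent events, such as symptomatic episodes, at true times $A_1,\dots,A_N\in(0,T]$. We call them marks. We observe $n$ independent copies of

$$\big(T+\varepsilon,\ \delta,\ \{A_1+\varepsilon,\dots,A_N+\varepsilon\}\big). \tag{2}$$

The backward times $U_k=T-A_k$ are free of error. However, the intensity $\lambda$ of the marks is unknown. Moreover $\mathbb E(N)$ is bounded, so the origin of an individual subject cannot be recovered.

Our aim is to determine how well $h_X$ and the shape of $\lambda$ can be estimated from (2). We consider two models. In **Model (A)** the error is arbitrary, so that the data may contain no dating at all. In **Model (B)** it is conditionally centered with bounded variance, and its law is otherwise unknown.

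Suppose that $\lambda(t)$ behaves like $t^{q-1}$ at the origin. The case $q=1$ simply means $\lambda(0)>0$. Let $\lambda$ have $r\ge q$ bounded derivatives, and let $f_XS_C$ and $S_T$ have $s\ge q$. Set

$$\rho_n(s)=n^{-s/(2s+2q+1)},\qquad d_n=n^{-(r-q+2)/(2r+2q+1)}.$$

Under the assumptions of Section 2.1, with large enough constants, the minimax $\mathbb L^2$-risks have the following exact orders.

| | hazard rate | shape of the intensity |
|---|---|---|
| Model (A), arbitrary error | $\rho_n^2(s)+d_n^2$ | $\rho_n^2(r)+d_n^2$ |
| Model (B), centered error | $\rho_n^2(s)$ | $\rho_n^2(r)$ |

Thus the onset of the marks takes the place of the smoothness of the error as the degree of ill-posedness. For a Gaussian error, only its mean matters for the rate. Knowing the mean is as good as knowing the whole law, and knowing everything except the mean is no better than having no dating.

Regarding censored data, Xiong et al. [2026] study a deconvolution Nelson–Aalen estimator for a known ordinary smooth noise. Wang et al. [2001] estimate the shape of a recurrent event intensity under frailty, and Chan and Wang [2010] analyze processes backward from a terminal event. In these last two works the origin is observed. The preprint [DReg, 2026] uses biomarkers for risk prediction when the origin is unknown.

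Regarding deconvolution, the closest work is that of Bigot et al. [2013]. They observe Poisson processes on the circle with random shifts of known density, and obtain rates that deteriorate with the smoothness of this density. The idea that a shared additive component can be identified goes back to Kotlarski [1967]. Estimators based on it, such as those of Li and Vuong [1998] and Comte and Kappus [2015], divide by characteristic functions of complete observations, whereas our marks are truncated by the lifetime itself. Abbe et al. [2019] recover a finite periodic signal and an unknown shift distribution from two moments.

Our main tool is a linear equation for the convolution inverse of $\lambda$, which involves only pairs of backward times. It is inspired by linear prediction and by the triangular factorization of covariance operators [Gohberg and Krein, 1970]. The final quotient follows [CSS].

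Section 2 treats Model (A) and Section 3 treats Model (B). Section 4 gives the lower bounds and discusses the scope of the results. Proofs are in Section 5.

**Notations.** We write $f_Z$, $S_Z$ and $h_Z$ for the density, survival function and hazard rate of a variable $Z$. The norms of $\mathbb L^2[0,1]$ and of the Sobolev space $H^\sigma[0,1]$ are $\|\cdot\|$ and $\|\cdot\|_\sigma$. The set $\mathcal W^j(L)$ consists of the functions whose weak derivatives of orders $0,\dots,j$ are bounded by $L$. Convolution is denoted by $\star$, and $\langle b,g\rangle=\int g\,db$. The unit mass at $x$ is $\iota_x$, and $\iota=\iota_0$. The symbol $x_+^j$ also stands for the function $x\mapsto x^j\mathbf 1_{x>0}$. Generic constants $c$, $C$, and those implied by $\lesssim$, depend only on the constants in the assumptions and on fixed auxiliary functions.

## 2. Model (A)

### 2.1. Setting

Fix integers $q\ge1$ and $r,s\ge q$, constants $L,\nu>1$, and $0<t_1<t_2<1$. Put $\beta=r-q$.

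**Assumption (A1)** Given $(T,\delta)$, the marks form a point process on $(0,T]$ whose first two factorial moment densities are $\lambda(x)$ and $\mu\lambda(x)\lambda(x')$. Here $\lambda$ is deterministic and $\mu=\mu(T,\delta)\in[1/L,L]$. For $j=3,4$, the factorial moment density of order $j$ is at most $L\lambda(x_1)\cdots\lambda(x_j)$.

This covers a Poisson process independent of $(X,C)$ and stopped at $T$. Its intensity may be multiplied by an independent frailty of unknown law, with mean one and a finite fourth moment. It also covers just two i.i.d. landmark times, independent of $(X,C)$, each recorded only if it precedes $T$.

**Assumption (A2)** On $[0,1]$, $\lambda\in\mathcal W^r(L)$. Moreover $\lambda^{(j)}(0)=0$ for $j<q-1$, and $\lambda^{(q-1)}(0)\ge1/L$.

**Assumption (A3)** On $[0,\infty)$, the functions $f_1:=f_XS_C$ and $S_T$ belong to $\mathcal W^s(L)$. For some unknown $\tau\in[t_2+1/L,1]$, we have $T\le\tau$ and $S_T(t)\ge(\tau-t)^\nu/L$ on $[0,\tau]$.

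Let $\mathcal P_A$ be the set of all laws satisfying (A1)–(A3), with no condition on $\varepsilon$. The shape of the intensity is $\bar\lambda=\lambda/\int_0^{t_2}\lambda$. The risks are

$$\mathcal R(\hat h)=\mathbb E\int_{t_1}^{t_2}(\hat h-h_X)^2,\qquad \mathcal R(\hat\lambda)=\mathbb E\int_0^{t_2}(\hat\lambda-\bar\lambda)^2 .$$

### 2.2. A linear equation for the inverse filter

Extend $\lambda$ by zero to the negative half-line. By (A2), its $q$-th distributional derivative is a measure

$$\kappa=\kappa_0\iota+\kappa_1(x)dx,\qquad \kappa_0\in[1/L,L],\quad \kappa_1\in\mathcal W^\beta(L).$$

Convolutions of such measures are always restricted to $[0,1]$. For $L'$ large enough (see Section 5), the convolution inverse $\kappa^{-1}$ belongs to the set of filters

$$\mathcal A=\{a_0\iota+a_1(x)dx:\ a_0\in[1/L',L'],\ a_1\in\mathcal W^\beta(L')\}.$$

We also take $L'$ larger than $h_X$ and $\bar\lambda$ on $[0,t_2]$.

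Let $\psi$ vanish outside $[0,\infty)$ and let $\Phi$ vanish outside $[0,\infty)^2$. Assume that they are continuously differentiable, on $\mathbb R$ and $\mathbb R^2$ respectively, up to the orders appearing below. For one subject, define

$$V(\psi)=\sum_k\psi^{(q)}(U_k),\qquad W(\Phi)=\sum_{k\ne l}(\partial_u^q\partial_v^q\Phi)(U_k,U_l).$$

We write $V_i$ and $W_i$ for these statistics computed on subject $i$.

**Lemma 1.** *Under (A1)–(A3),*

$$\mathbb E[V(\psi)\mid T,\delta]=(\kappa\star\psi)(T),\qquad \mathbb E[W(\Phi)\mid T,\delta]=\mu\,((\kappa\otimes\kappa)\star\Phi)(T,T).$$

*The conditional second moments are at most $C\|\psi^{(q)}\|^2$ and $C\int_{[0,1]^2}(\partial_u^q\partial_v^q\Phi)^2$, respectively.*

Thus $V(\kappa^{-1}\star\psi)$ is an unbiased substitute for $\psi(T)$, and the problem is to estimate $\kappa^{-1}$. Set $J=r+q+2$ and

$$\mathcal H=\{\varphi\in H^{2q+1}[0,1]:\ \varphi(0)=\dots=\varphi^{(2q)}(0)=0\}.$$

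Functions in $\mathcal H$ are extended by zero to the left. For $\varphi\in\mathcal H$ and $a\in\mathcal A$, let

$$\Phi_\varphi(u,v)=u_+^J\varphi(v-u),\qquad \Psi_n(a,\varphi)=\frac1n\sum_{i=1}^nW_i\big((a\otimes\iota)\star\Phi_\varphi\big).$$

**Lemma 2.** *Let $p(x)=\mathbb E[\mu\,(T-x)_+^J]$. Under (A1)–(A3),*

$$\mathbb E\,\Psi_n(a,\varphi)=\big\langle a\star\kappa,\ p\cdot(\kappa\star\varphi)\big\rangle. \tag{3}$$

*In particular, $\mathbb E\,\Psi_n(\kappa^{-1},\varphi)=0$ for all $\varphi\in\mathcal H$.*

The interpretation is as follows. The correct filter moves the first backward time of a pair to $T$, on average. The second backward time never exceeds $T$, so no mass remains above the diagonal. This condition is linear in $a$, and it can be tested without knowing $\mu$ or the law of $T$.

### 2.3. Construction of the estimators

Let $K\in C_c^\infty(0,1)$ have integral one and vanishing moments of orders $1,\dots,r+q+s+2$. Write $K_M(x)=MK(Mx)$ and $\bar K_M(x)=\int_{-\infty}^xK_M$. The two resolution levels are

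$$m=n^{1/(2r+2q+1)},\qquad m'=n^{1/(2s+2q+1)}.$$

For $M\ge1$, define the set of test functions

$$\mathcal T_M=\{\varphi\in\mathcal H:\ M\|\varphi^{(2q)}\|^2+M^{-1}\|\varphi^{(2q+1)}\|^2\le1\}.$$

Let $\mathcal T=\mathcal T_1\cup\mathcal T_m\cup\{\varphi_*\}$, where $\varphi_*=m^{3/2-2q}K_m\star x_+$. This last function serves to locate the origin. We take for $\hat a$ a measurable minimizer over $\mathcal A$, up to $n^{-1/2}$, of the convex contrast

$$\gamma_n(a)=\sup_{\varphi\in\mathcal T}|\Psi_n(a,\varphi)|. \tag{4}$$

Then we set

$$\hat f_1(t)=\frac1n\sum_{i=1}^n\delta_iV_i\big(\hat a\star K_{m'}(\cdot-t)\big),\qquad \hat S(t)=\frac1n\sum_{i=1}^nV_i\big(\hat a\star\bar K_{m'}(\cdot-t)\big),$$

and $\tilde\lambda=\hat a^{-1}\star x_+^{q-1}/(q-1)!$. These estimate $f_1$, $S_T$ and $\lambda$ up to scale factors, which cancel in the quotients

$$\hat h=\big[\hat f_1/\hat S\big],\qquad \hat\lambda=\Big[\tilde\lambda\Big/\int_0^{t_2}\tilde\lambda\Big]. \tag{5}$$

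Here $[x/y]$ is the projection of $x/y$ on $[0,L']$ if $y>0$, and is zero otherwise.

### 2.4. Upper bound of the $\mathbb L^2$-risk

**Theorem 1.** *The estimators defined by (4) and (5) depend only on the censoring indicators and the backward times. They satisfy*

$$\sup_{\mathcal P_A}\mathcal R(\hat h)\le C\big(\rho_n^2(s)+d_n^2\big),\qquad \sup_{\mathcal P_A}\mathcal R(\hat\lambda)\le C\big(\rho_n^2(r)+d_n^2\big).$$

For example, if $q=r=1$ and $s=2$, the hazard rate is estimated with risk $n^{-4/7}$, whatever the dating error.

## 3. Model (B)

We now assume that the dating is unbiased.

**Assumption (A4)** Given $T$, $\delta$ and the marks, $\varepsilon$ has mean zero and variance at most $L$.

Let $\mathcal P_B$ be the set of laws in $\mathcal P_A$ that satisfy (A4). The conditional law of the error may depend on the subject's history.

### 3.1. Construction of the estimators

The functions of $\mathcal H$ are flat at zero, so the contrast (4) controls the filter poorly near the origin. We add $2q+1$ equations to repair this. Only one of them uses $Y$.

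Fix an integer $j_1>(2q+2)(J+\nu+1)$. By (A1) and (A3), the ratio $j_1\mathbb E(\mu T^{2j_1-1})/\mathbb E(\mu T^{2j_1})$ is bounded on $\mathcal P_A$ by a constant $C_1\ge j_1$. Fix an integer $j_2\ge C_1+1$. Define

$$B_n(a)=\frac1n\sum_{i=1}^n\Big(Y_iV_i(a\star x_+^{j_1})-V_i(a\star x_+^{j_1+1})\Big).$$

For $1\le l\le q$ and $j\in\{j_1,j_2\}$, define

$$\Phi_{l,j}(u,v)=(u-v)^{2l}u_+^jv_+^j,\qquad H_n^{l,j}(a)=\frac1n\sum_{i=1}^nW_i\big((a\otimes a)\star\Phi_{l,j}\big).$$

We now take for $\hat a$ a measurable minimizer over $\mathcal A$, up to $n^{-1/2}$, of

$$\max\Big\{\gamma_n(a),\ |B_n(a)|,\ \max_{l,j}|H_n^{l,j}(a)|\Big\}. \tag{6}$$

### 3.2. Upper bound of the $\mathbb L^2$-risk

**Theorem 2.** *The estimators defined by (6) and (5) satisfy*

$$\sup_{\mathcal P_B}\mathcal R(\hat h)\le C\rho_n^2(s),\qquad \sup_{\mathcal P_B}\mathcal R(\hat\lambda)\le C\rho_n^2(r).$$

The rate for the hazard does not depend on $r$. The minimal smoothness $r=q$ suffices, however large $s$ is.

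## 4. Lower bounds

The lower bounds hold for any sufficiently regular error density $g$.

**Assumption (A5)** The density $g$ is positive, has $q$ locally bounded weak derivatives, and satisfies $\int g_+^2/g_-<\infty$, where

$$g_+(y)=\max_{j\le q}\ \operatorname*{ess\,sup}_{|t|\le1}|g^{(j)}(y-t)|,\qquad g_-(y)=\inf_{|t|\le1}g(y-t).$$

Gaussian and logistic densities satisfy (A5) for every $q$. The Laplace density satisfies it for $q=1$.

**Theorem 3.** *Let $\nu\ge\max(s+1,\,2r+2q+2)$, let $L$ be large enough, and let $g$ satisfy (A5). Consider the laws in $\mathcal P_A$ for which the marks are Poisson and $\varepsilon$ is independent of all other variables. The following bounds hold for $n$ large, the infima being over all estimators based on (2).*

*(i) If $\varepsilon$ has the known density $g$, then*

$$\inf_{\hat h}\sup\mathcal R(\hat h)\ge c\rho_n^2(s),\qquad \inf_{\hat\lambda}\sup\mathcal R(\hat\lambda)\ge c\rho_n^2(r).$$

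*The first bound holds even if $\lambda=x_+^{q-1}$ is known.*

*(ii) If the density of $\varepsilon$ is an unknown translate of $g$, both minimax risks are also at least $cd_n^2$.*

*(iii) Let $g$ be a known Gaussian density. Replace (A2) by the assumption that $\lambda$ is known, positive on $(0,1]$, and infinitely differentiable with all derivatives vanishing at $0$. Then, for every $\gamma>0$, the minimax risk for $h_X$ eventually exceeds $n^{-\gamma}$.*

Taking a centered Gaussian density for $g$, Theorems 1–3 give the table of the introduction.

Part (i) shows that in Model (B) the rate for the hazard is not affected by ignoring both the intensity and the law of the error. Part (iii) shows that some singularity at the onset is necessary for a polynomial rate. Since the marks can be discarded, it also shows that the data (1) alone allow no polynomial rate over the class (A3) when the error is Gaussian.

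The results have limits. The marks must start at the origin, and their mean intensity must not depend on $(T,\delta)$. The hazard is estimated away from $0$ and $\tau$. Unlike those of [CSS], our estimators are not adaptive, since they use $q$, $r$, $s$, $\nu$ and $L$. We have not studied their numerical behavior.

## 5. Proofs

We use the following form of Assouad's lemma [Tsybakov, 2009, Theorem 2.12].

**Lemma 3.** *Let $P_\omega$, $\omega\in\{0,1\}^M$, be laws of one observation, with target functions $\theta_0+\sum_j\omega_je_j$. Assume that the $e_j$ have disjoint supports and equal $\mathbb L^2$ norms. Assume also that the squared Hellinger distance between $P_\omega$ and $P_{\omega'}$ is at most $1/(2n)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then the minimax $\mathbb L^2$-risk from $n$ observations is at least $c\sum_j\int e_j^2$.*

We also need two facts about filters.

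First, a measure $a_0\iota+a_1(x)dx$ with $a_0>0$ and $a_1$ bounded is invertible on $[0,1]$ by its Neumann series, since $|a_1^{\star j}|\le\|a_1\|_\infty^j/(j-1)!$. The identity $(f\star g)'=f(0)g+f'\star g$ shows, by induction on $\beta$, that products and inverses preserve the regularity $\mathcal W^\beta$ with uniform bounds. This justifies the choice of $L'$.

Second, let $(Z_y)_{0\le y\le1}$ be a measurable family of random elements of a normed space. The Cauchy–Schwarz inequality gives

$$\mathbb E\sup_{a\in\mathcal A}\Big|\int Z_y\,a(dy)\Big|^2\lesssim \mathbb E|Z_0|^2+\int_0^1\mathbb E|Z_y|^2dy\lesssim\sup_y\mathbb E|Z_y|^2. \tag{7}$$

The same argument applies to $a\otimes a$ and a family with two indices.

### 5.1. Proof of Lemma 1

Since $\psi$ vanishes on the negative half-line,

$$\mathbb E[V(\psi)\mid T,\delta]=\int_0^T\psi^{(q)}(T-x)\lambda(x)dx=(\lambda\star\psi^{(q)})(T)=(\kappa\star\psi)(T).$$

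The computation for $W$ is the same in each variable.

To bound the second moments, expand $V^2$ and $W^2$ according to the number of distinct marks involved. This number is at most four, and the corresponding factorial moment densities are bounded. Each term is then bounded as stated by the Cauchy–Schwarz inequality. □

### 5.2. Proof of Lemma 2

Convolving $\Phi_\varphi$ with $\kappa$ in the second variable gives $u_+^J(\kappa\star\varphi)(v-u)$. Convolving this with $b=a\star\kappa$ in the first variable, and evaluating at $(T,T)$, gives

$$\int (T-x)_+^J(\kappa\star\varphi)(x)\,b(dx).$$

Multiplying by $\mu$ and taking expectations yields (3). If $b=\iota$, the result is zero because $(\kappa\star\varphi)(0)=0$. □

### 5.3. Proof of Theorem 1

*Step 1: the stochastic error.* Let

$$\zeta=1+\sqrt n\sup_{a\in\mathcal A,\,\varphi\in\mathcal T}|\Psi_n(a,\varphi)-\mathbb E\Psi_n(a,\varphi)|.$$

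We claim that $\mathbb E\zeta^2\lesssim1$. Let $Z_y(\varphi)$ be the centered empirical mean of $W(\Phi_\varphi(\cdot-y,\cdot))$, so that $\Psi_n-\mathbb E\Psi_n=\int Z_y\,a(dy)$. By Lemma 1 and the boundary conditions defining $\mathcal H$,

$$\mathbb EZ_y(\varphi)^2\lesssim\|\varphi^{(2q)}\|^2/n .$$

Define $\varphi_j\in\mathcal H$ by $\varphi_j^{(2q)}(x)=\sqrt2\sin(w_jx)$, where $w_j=(j-\frac12)\pi$. These functions form an orthogonal basis for the norm defining $\mathcal T_M$. Hence

$$\mathbb E\sup_{\varphi\in\mathcal T_M}Z_y(\varphi)^2\lesssim\frac1n\sum_{j\ge1}\frac1{M+w_j^2/M}\lesssim\frac1n .$$

We also have $\|\varphi_*^{(2q)}\|=\|K^{(2q-2)}\|$. The claim follows from (7).

From now on, write $b=\hat a\star\kappa=b_0\iota+b_1(x)dx$. We have $c\le b_0\le C$ and $b_1\in\mathcal W^\beta(C)$. Comparing the contrast at $\hat a$ and at $\kappa^{-1}$, and using Lemma 2, we get

$$|\langle b,\ p\cdot(\kappa\star\varphi)\rangle|\le2\zeta n^{-1/2},\qquad\varphi\in\mathcal T. \tag{8}$$

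Note that $n^{-1/2}=m^{-\beta-2q-1/2}$ and $d_n=m^{-\beta-2}$.

The function $p$ has $J-1$ bounded continuous derivatives on $[0,\infty)$ and vanishes on $[\tau,\infty)$. Restricting its defining expectation to $T>(\tau+x)/2$ gives

$$p(x)\ge c(\tau-x)^{J+\nu},\qquad0\le x\le\tau. \tag{9}$$

*Step 2: flat test functions.* Say that $g\in H^\sigma[0,1]$ is $\sigma$-flat if $g^{(j)}(0)=0$ for $j<\sigma$. Put

$$\eta_\sigma=m^{-\beta-\sigma}\quad(1\le\sigma\le2q),\qquad\eta_{2q+1}=n^{-1/2}.$$

We show that, for integers $1\le\sigma\le2q+1$,

$$|\langle b,pg\rangle|\lesssim\zeta\eta_\sigma\|g\|_\sigma\qquad\text{if $g$ is $\sigma$-flat}. \tag{10}$$

Extend $g$ by zero to the left. Its first $\sigma$ derivatives then commute with convolution by $\kappa^{-1}$. If $\sigma=2q+1$, the function $\kappa^{-1}\star g$ belongs to $C\|g\|_\sigma\mathcal T_1$, and (8) gives (10).

If $\sigma\le2q$, take $\varphi=K_m\star\kappa^{-1}\star g$. It belongs to $\mathcal H$, and $\|\varphi^{(j)}\|\lesssim m^{j-\sigma}\|g\|_\sigma$ for $j=2q,2q+1$. Using $\mathcal T_m$ in (8), we obtain

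$$|\langle b,p\,(K_m\star g)\rangle|\lesssim\zeta n^{-1/2}m^{2q-\sigma+1/2}\|g\|_\sigma=\zeta\eta_\sigma\|g\|_\sigma .$$

The remaining term is $\int_0^1pb_1(g-K_m\star g)$. Extend $pb_1$ to a function of bounded norm in $H^\beta(\mathbb R)$ that vanishes on $[1,\infty)$. Extend $g$ to a function of comparable norm in $H^\sigma(\mathbb R)$ that vanishes on $(-\infty,0]$. The integral can then be taken over $\mathbb R$. The Fourier transform of $\iota-K_m$ at $\xi$ is $O(|\xi/m|^{\beta+\sigma})$. By Parseval's formula, the integral is $O(m^{-\beta-\sigma}\|g\|_\sigma)$. This proves (10).

*Step 3: scale and location.* Fix a smooth function $G_0$ on $[0,1]$ with $G_0(0)=1$ and $0\le G_0\le1$. Take its support in $[0,t_1]$, and so short that $\int|b_1|G_0\le b_0/2$ for every possible $b$. Define

$$\bar b=\langle b,G_0\rangle,\qquad b^\circ=b-\bar b\,\iota,\qquad D_\sigma=\sup_{\|g\|_\sigma\le1}|\langle b^\circ,pg\rangle| .$$

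Then $c\le\bar b\le C$. The function $g_0=G_0/p$ has bounded norm in $H^{2q+1}$, and it satisfies $g_0(0)\ge c$ and $\langle b^\circ,pg_0\rangle=0$. Any $g\in H^1$ becomes 1-flat after subtracting a multiple of $g_0$. Hence (10) gives

$$D_1\lesssim\zeta m^{-\beta-1}. \tag{11}$$

Next let $g_1=\kappa\star x_+$. It has bounded norm in $H^2$, with $g_1(0)=0$ and $g_1'(0)=\kappa_0$. Write

$$x_+=K_m\star x_++m^{-1}\theta(m\,\cdot),\qquad\theta=x_+-K\star x_+ .$$

Since $\theta''=\iota-K$, the function $\theta$ is supported in $[0,1]$ and its moments of order at most $\beta$ vanish.

By (8) applied to $\varphi_*$, the first term of this decomposition contributes $O(\zeta n^{-1/2}m^{2q-3/2})=O(\zeta d_n)$ to $\langle b,pg_1\rangle$. The second term contributes

$$\frac1m\int\theta(my)F(y)\,dy,\qquad F(y)=\int(pb_1)(x+y)\,\kappa(dx).$$

As $F\in\mathcal W^\beta(C)$ on $[0,1]$, Taylor's formula bounds this by $Cm^{-\beta-2}=Cd_n$.

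Any $g\in H^2$ becomes 2-flat after subtracting multiples of $g_0$ and $g_1$, with coefficients $O(\|g\|_2)$. Since $\eta_2=d_n$, we conclude that

$$D_2\lesssim\zeta d_n. \tag{12}$$

*Step 4: from the filter to the risks.* The next lemma holds for any random $\hat a\in\mathcal A$.

**Lemma 4.** *For integers $1\le\sigma\le\min(s,2q+1)$ and $1\le\sigma'\le q$, the estimators (5) satisfy*

$$\mathcal R(\hat h)\lesssim\rho_n^2(s)+\mathbb ED_\sigma^2,\qquad\mathcal R(\hat\lambda)\lesssim\mathbb ED_{\sigma'}^2 .$$

Apply it with $\sigma=s\wedge2$ and $\sigma'=q\wedge2$. When the index is 2, use (12). When it is 1, we necessarily have $q=1$, and (11) gives $D_1\lesssim\zeta\rho_n(r)$. If $s=1$, we also have $\rho_n(r)\le\rho_n(s)$. This proves the theorem. □

**Proof of Lemma 4.** Let $G\in H^\sigma$ vanish on $[\tau-c,1]$. By (9), $\|G/p\|_\sigma\lesssim\|G\|_\sigma$, so that

$$|\langle b,G\rangle-\bar b\,G(0)|\lesssim D_\sigma\|G\|_\sigma. \tag{13}$$

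Moreover, if $y_0\ge c$ and $x_0/y_0\in[0,L']$, then

$$\big|[x/y]-x_0/y_0\big|\lesssim|x-x_0|+|y-y_0|. \tag{14}$$

This is seen by treating the cases $y\ge y_0/2$ and $y<y_0/2$ separately.

Fix $t\in[t_1,t_2]$. With a deterministic filter $a$ in place of $\hat a$, Lemma 1 shows that $\hat f_1(t)$ has mean $\langle a\star\kappa,G_t\rangle$, where

$$G_t(x)=\int K_{m'}(z)f_1(t+x+z)\,dz .$$

By Lemma 1 and (7), the supremum over $a\in\mathcal A$ of its squared deviation has expectation $O(m'^{\,2q+1}/n)=O(\rho_n^2(s))$.

The function $G_t$ belongs to $\mathcal W^s(C)$ and vanishes for $x\ge\tau-t_1$. It also satisfies $G_t(0)=f_1(t)+O(\rho_n(s))$. Therefore (13) gives

$$\mathbb E\big(\hat f_1(t)-\bar bf_1(t)\big)^2\lesssim\rho_n^2(s)+\mathbb ED_\sigma^2 .$$

The same argument applies to $\hat S(t)-\bar bS_T(t)$, because $\mathbb E\bar K_{m'}(T-y)=\int K_{m'}(z)S_T(y+z)dz$. Since $\bar bS_T(t)\ge c$, inequality (14) gives the first bound.

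For the second bound, note that $\lambda=b\star\tilde\lambda$. For $\psi\in\mathbb L^2[0,t_2]$, this gives

$$\int_0^{t_2}\psi\,(\lambda-\bar b\tilde\lambda)=\langle b,G\rangle-\bar b\,G(0),\qquad G(x)=\int_0^{t_2}\psi(t)\tilde\lambda(t-x)\,dt .$$

The function $G$ vanishes on $[t_2,1]$, and $G^{(q)}(x)=(-1)^q\int\psi(x+y)\,\hat a^{-1}(dy)$. Thus $\|G\|_q\lesssim\|\psi\|$. By (13), the norm of $\lambda-\bar b\tilde\lambda$ in $\mathbb L^2[0,t_2]$ is $O(D_{\sigma'})$. Finally $\int_0^{t_2}\lambda\ge c$ by (A2), and (14) applies. □

### 5.4. Proof of Theorem 2

Add to $\zeta$ the suprema over $\mathcal A$ of $\sqrt n|B_n-\mathbb EB_n|$ and of $\sqrt n|H_n^{l,j}-\mathbb EH_n^{l,j}|$. By Lemma 1, (A4) and (7), we still have $\mathbb E\zeta^2\lesssim1$.

Put

$$P(x)=\mathbb E(T-x)_+^{j_1},\qquad\Gamma_{l,j}(x,x')=(x-x')^{2l}\,\mathbb E\big[\mu\,(T-x)_+^j(T-x')_+^j\big].$$

By (A4), $Y$ can be replaced by $T$ in $\mathbb EB_n(a)$. Lemma 1 then gives

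$$\mathbb EB_n(a)=\langle a\star\kappa,\,xP\rangle,\qquad\mathbb EH_n^{l,j}(a)=\langle(a\star\kappa)\otimes(a\star\kappa),\,\Gamma_{l,j}\rangle .$$

Both vanish at $a=\kappa^{-1}$. Thus (8) and (10) remain valid for the new $\hat a$, and we keep the notation of Section 5.3. Since $\Gamma_{l,j}$ is symmetric and vanishes at $(0,0)$, we have in addition

$$|\langle b^\circ,xP\rangle|\lesssim\frac{\zeta}{\sqrt n},\qquad\big|2\bar b\,\langle b^\circ,\Gamma_{l,j}(\cdot,0)\rangle+\langle b^\circ\otimes b^\circ,\Gamma_{l,j}\rangle\big|\lesssim\frac{\zeta}{\sqrt n}. \tag{15}$$

Fix an integer $1\le\sigma\le2q+1$. We prove that $D_\sigma\lesssim\zeta\eta_\sigma$.

*Step 1: division by $p$.* By (9), the derivatives of $1/p$ of order at most $2q+1$ are $O((\tau-x)^{-(2q+2)(J+\nu)})$ on $[0,\tau)$. Those of $(T-x)_+^j$ are $O((\tau-x)^{j-2q-1})$. Consider the functions

$$\tilde g_1=\frac{xP}{p},\qquad g_{l,j}=\frac{\Gamma_{l,j}(\cdot,0)}{p},\qquad\frac{\Gamma_{l,j}}{p\otimes p},$$

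extended by zero beyond $\tau$. By the choice of $j_1$, they have bounded continuous derivatives up to order $2q+1$ in each variable, including the mixed derivatives.

Applying the definition of $D_\sigma$ in each variable gives $|\langle b^\circ\otimes b^\circ,\Gamma_{l,j}\rangle|\lesssim D_\sigma^2$. Hence (15) implies

$$|\langle b^\circ,p\tilde g_1\rangle|+|\langle b^\circ,pg_{l,j}\rangle|\lesssim\zeta n^{-1/2}+D_\sigma^2. \tag{16}$$

*Step 2: Taylor coefficients at the origin.* We have $g_0(0)\ge c$, $\tilde g_1(0)=0$ and $\tilde g_1'(0)\ge c$. Next, $g_{l,j}=x^{2l}Q_j/p$, where $Q_j(x)=\mathbb E[\mu T^j(T-x)_+^j]$ satisfies $Q_j(0)\ge c$. The ratio

$$-\frac{Q_j'(0)}{Q_j(0)}=j\,\frac{\mathbb E(\mu T^{2j-1})}{\mathbb E(\mu T^{2j})}$$

is at most $C_1$ for $j=j_1$. It is at least $C_1+1$ for $j=j_2$, because $T\le1$. So the Taylor coefficients of orders $2l$ and $2l+1$ of $g_{l,j_1}$ and $g_{l,j_2}$ form a $2\times2$ matrix with bounded inverse.

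Proceeding by increasing order, any $g\in H^\sigma$ becomes $\sigma$-flat after subtracting a combination of $g_0$, $\tilde g_1$ and the $g_{l,j}$, with coefficients $O(\|g\|_\sigma)$. Since $\eta_\sigma\ge n^{-1/2}$, (10) and (16) give

$$D_\sigma\le C_2(\zeta\eta_\sigma+D_\sigma^2). \tag{17}$$

*Step 3: removal of the quadratic term.* Repeat the proofs of (10) and (11) with $\sigma=1$, using $K_M$ for a constant $M$ in place of $K_m$, and $\mathcal T_1$ in place of $\mathcal T_m$. This gives

$$D_\sigma\le D_1\le C/M+C_M\zeta n^{-1/2},$$

where $C$ does not depend on $M$. Choose $M$ large, and then $c_3>0$ small, so that $C_2D_\sigma\le1/2$ whenever $\zeta\le c_3\sqrt n$. In that case, (17) yields $D_\sigma\le2C_2\zeta\eta_\sigma$. In the opposite case, $\zeta\eta_\sigma\ge c_3$ while $D_\sigma\le C$. Thus $D_\sigma\lesssim\zeta\eta_\sigma$ in both cases.

*Step 4: conclusion.* Apply Lemma 4 with $\sigma'=q$ and $\sigma=\min(s,2q+1)$. We have $\eta_q=\rho_n(r)$. If $s>2q$, then $\eta_\sigma=n^{-1/2}\le\rho_n(s)$. If $q\le s\le2q$, then $\eta_s\le\rho_n(s)$, because

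$$(\beta+s)(2s+2q+1)-s(2\beta+4q+1)=\beta(2q+1)+2s(s-q)\ge0 .\qquad\square$$

### 5.5. Proof of Theorem 3

*The reference law.* Fix $\tau\in(t_2,1)$ and $\lambda_0=x_+^{q-1}$. Let $f$ be the density proportional to $(t-t_1/2)_+^{\nu-1}(\tau-t)_+^{\nu-1}$. Denote by $f_\delta$, $\delta\in\{0,1\}$, the sub-densities of $(T,\delta)$. In the reference law, $f_0=f_1=f/2$. Every pair $(f_0,f_1)$ used below arises from independent variables $X$ and $C$, namely those with hazard rates $f_1/S_T$ and $f_0/S_T$.

An observation is equivalent to $(y,\delta,u)$, where $u_1>\dots>u_N>0$ are the backward times. Writing $\Lambda(t)=\int_0^t\lambda$, its density is

$$\pi(y,\delta,u)=\int f_\delta(t)\ell(t)\,dt,\qquad\ell(t)=g(y-t)e^{-\Lambda(t)}\prod_{k=1}^N\lambda(t-u_k).$$

Let $\ell_k$ be $\ell$ with the $k$-th factor of the product removed. Put

$$z=\tau-u_1,\qquad\Pi=\prod_k(\tau-u_k)^{q-1},$$

with $u_1=0$ if $N=0$.

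Suppose that $f_\delta\ge f/4$, that $\lambda\ge\lambda_0/2$, that $\lambda\in\mathcal W^q(C)$ on $[0,1]$, and that $\lambda=\lambda_0$ on $[0,t_1]$. Restricting the integral to $t\in[\tau-cz,\tau-cz/2]$, with $c$ small, gives

$$\pi\ge c^{N+1}g_-(y)\,z^\nu\,\Pi .$$

For $u_1<t<\tau$ and $j\le q$, we have

$$|f^{(j)}(t)|\lesssim z^{\nu-1-j},\qquad|\lambda^{(j)}(t-u_k)|\lesssim(\tau-u_k)^{q-1}z^{-j}.$$

Since $\tau-u_k\ge z$, Leibniz's formula gives

$$|(f\ell)^{(j)}(t)|+\sum_k|(f\ell_k)^{(j)}(t)|\le\Omega:=C^{N+1}g_+(y)\,z^{\nu-2q}\,\Pi. \tag{18}$$

As $\nu\ge4q$, we have $\Omega^2/\pi\le C^{N+1}g_+^2/g_-$, with a larger $C$.

Let $E$ be an interval of length $O(1/M)$. Let $\mathcal E$ be the event that $N\ge1$ and that $u_1$ or some $u_1-u_k$, $k\ge2$, belongs to $E$. The ordered configurations of $N$ points have volume at most $1/N!$, and those in $\mathcal E$ have volume $O(N^2/(M\,N!))$. Summing over $N$ and using (A5), we obtain

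$$\int\frac{\Omega^2}{\pi}\Big(\mathbf 1_{\mathcal E}+\frac1M\Big)^2\lesssim\frac1M. \tag{19}$$

*Proof of (i), hazard rate.* Let $e$ be the derivative of order $q+1$ of a nonzero function in $C_c^\infty(0,1)$. Choose disjoint intervals $E_j=(x_j,x_j+1/m')$ in $[t_1,t_2]$, their number being of order $m'$. For a small constant $c_0$, put

$$e_j=c_0m'^{\,-s}e(m'(\cdot-x_j)),\qquad f_1=\frac f2+\sum_j\omega_je_j,\qquad f_0=f-f_1,\qquad\lambda=\lambda_0,$$

where $\omega_j\in[0,1]$. These laws satisfy (A1)–(A3), and $S_T$ does not depend on $\omega$.

The derivative $\partial\pi/\partial\omega_j=\pm\int e_j\ell$ vanishes unless $u_1\le t_2$. In that case $z\ge c$ and $\Pi\ge c^N$. On $(0,1)$, the measure $\ell^{(q)}$ consists of a density and at most one atom, located at $u_1$, and both are bounded by $C^{N+1}g_+(y)$. Integrating by parts $q$ times gives

$$|\partial\pi/\partial\omega_j|\lesssim c_0m'^{\,-s-q}\,\Omega\,(\mathbf 1_{\mathcal E}+1/m'),\qquad E=E_j .$$

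By (19), the Fisher information for $\omega_j$ is $O(c_0^2m'^{\,-2s-2q-1})=O(c_0^2/n)$, uniformly in $\omega$. The squared Hellinger distance between neighboring vertices obeys the same bound.

Lemma 3 gives the lower bound $cm'^{\,-2s}$ for estimating $f_1$. It transfers to $h_X=f_1/S_T$, since $S_T$ is fixed and at most one.

*Proof of (iii).* The preceding argument only involves configurations with $u_1\le t_2$. For these, $\pi\ge c^{N+1}g_-$ follows from the positivity of $\lambda$ on $(0,1]$, with no further condition on $\nu$. Under the assumptions of (iii), $\ell$ is smooth, and the integration by parts can be performed any number $q'$ of times. The minimax risk is therefore at least $c_{q'}n^{-2s/(2s+2q'+1)}$ for every $q'$.

*Proof of (i), intensity.* Keep $f_0=f_1=f/2$. Take $\lambda=\lambda_0+\sum_j\omega_je_j$, where $e_j$ is defined as above with $(m,r)$ in place of $(m',s)$. Assumption (A2) holds, and $\int_0^{t_2}\lambda$ does not depend on $\omega$. Now

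$$2\frac{\partial\pi}{\partial\omega_j}=\sum_k\int e_j(t-u_k)(f\ell_k)(t)\,dt-\int\Big(\int_0^te_j\Big)(f\ell)(t)\,dt .$$

Every integrand vanishes for $t<u_1$. Integrate by parts $q$ times on $(u_1,\tau)$. There is no boundary term at $\tau$, and a boundary term at $u_1$ occurs only on $\mathcal E$. By (18),

$$|\partial\pi/\partial\omega_j|\lesssim c_0m^{-r-q}\,\Omega\,(\mathbf 1_{\mathcal E}+1/m).$$

Inequality (19) and Lemma 3 give the lower bound $cm^{-2r}$.

*Proof of (ii).* We move the origin by $d=c_0m^{-\beta-2}$ and hide this move by modifying $\lambda$ near zero. Choose $\chi_1,\dots,\chi_{2q-1}\in C_c^\infty(0,1)$ such that $\int x^i\chi_j(x)dx=\mathbf 1_{i=j}$ for $0\le i<2q$. Put

$$\chi(x)=m\sum_{j=1}^{2q-1}(md)^j\chi_j(mx),\qquad\lambda_1=\lambda_0+\lambda_0\star\chi .$$

We have $\chi\in\mathcal W^\beta(Cc_0)$ and $|\lambda_1-\lambda_0|\lesssim md\,\lambda_0$. Thus $\lambda_1$ is nonnegative and satisfies (A2).

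The alternative law has intensity $\lambda_1$, exit time $T+d$ and error $\varepsilon-d$, where $(T,\delta,\varepsilon)$ follows the reference law. It satisfies (A3) with endpoint $\tau+d$. Its observations have the same law as if $T$ and $\varepsilon$ were unchanged and the marks had, on $(-d,T]$, the intensity

$$\lambda_1(\cdot+d)=\lambda_0+\Delta,\qquad\Delta=\lambda_0\star\big(\iota_{-d}+\chi(\cdot+d)-\iota\big).$$

The measure in parentheses annihilates polynomials of degree less than $2q$, and its primitive has $\mathbb L^1$ norm $O(d)$. Consequently $\Delta$ is supported in $[-d,1/m]$, its moments of order less than $q$ vanish, and

$$\int|\Delta|\lesssim d\,m^{1-q}.$$

In particular, the cumulative intensity is unchanged on the support of $f$. The two densities of the observations therefore differ by

$$\pi_1-\pi=\frac12\int f(t)g(y-t)e^{-\Lambda(t)}\Big\{\prod_k(\lambda_0+\Delta)(t-u_k)-\prod_k\lambda_0(t-u_k)\Big\}dt .$$

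This is zero if $N=0$. Otherwise the integrand is supported in $u_1+[-d,1/m]$. Suppose that $z\ge1/m$, and distinguish two cases.

- If $N=1$ or $u_1-u_2>2/m$, only the first factor is modified. The other factors are smooth on this interval, where $(f\ell_1)^{(q)}$ satisfies the bound (18). Taylor's formula and the vanishing moments of $\Delta$ give $|\pi_1-\pi|\lesssim dm^{1-2q}\Omega$.
- If $u_1-u_2\le2/m$, expand the difference of products as a telescoping sum. Each term contains one factor $\Delta$. It also contains another factor of index 1 or 2, which is $O(m^{1-q})$. Each remaining factor is $O((\tau-u_k)^{q-1})$, and $f\lesssim z^{\nu-1}$. Hence $|\pi_1-\pi|\lesssim dm^{2-2q}\Omega$.

By (19) with $E=[0,2/m]$,

$$\int_{z\ge1/m}\frac{(\pi_1-\pi)^2}{\pi}\lesssim d^2m^{3-4q}=\frac{c_0^2}{n}.$$

Under either law, the event $z<1/m$ requires $T>\tau-2/m$, which has probability $O(m^{-\nu})=o(1/n)$. The squared Hellinger distance is thus at most $1/(2n)$, for $c_0$ small and $n$ large.

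It remains to check that the targets are separated. The two hazard rates are $h$ and $h(\cdot-d)$, where $h=f/(2S_T)$ is analytic and nonconstant on $(t_1/2,\tau)$. On $[t_1,t_2]$, the two shapes are

$$\frac{qt^{q-1}}{t_2^q}\qquad\text{and}\qquad\frac{q(t-d)^{q-1}}{(t_2-d)^q}.$$

In both cases the $\mathbb L^2$ distance is at least $cd$. Lemma 3 with $M=1$ completes the proof. □

## References

E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inform. Theory*, 65:3565–3584, 2019.

J. Bigot, S. Gadat, T. Klein, and C. Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. *Electron. J. Stat.*, 7:881–931, 2013.

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83:1184–1186, 1988.

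K. C. G. Chan and M.-C. Wang. Backward estimation of stochastic processes with failure events as time origins. *Ann. Appl. Stat.*, 4:1602–1620, 2010.

F. Comte and J. Kappus. Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivariate Anal.*, 140:31–46, 2015.

[CSS] F. Comte, A. Samson, and J. J. Stirnemann. Censored data and measurement error. Preprint.

[DReg] DReg: Distributional registration for dynamic risk prediction with an unknown time origin. arXiv:2612.37718, 2026.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20:69–76, 1967.

T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.*, 65:139–165, 1998.

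A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M.-C. Wang, J. Qin, and C.-T. Chiang. Analyzing recurrent event data with informative censoring. *J. Amer. Statist. Assoc.*, 96:1057–1065, 2001.

Y. Xiong, L.-P. Chen, and L. Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320, 2026.
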